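\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Feps}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Dead}{\mathsf{Dead}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Vis}{\mathit{Visited}}
\newcommand{\up}{{\uparrow}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eqsub}{\sqsubseteq^{=}}
\newcommand{\sh}{\mathrel{\triangleleft}}
\newcommand{\code}[1]{\mathtt{#1}}

\begin{document}

\title{Bounded-Depth Reachability in Phaser Programs with Resettable
Finite-State Objects Is $\Feps$-Complete or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability in Phaser Programs with Shared Objects}
\institute{}
\maketitle

\begin{abstract}
We determine which finite-state shared objects can be combined with phasers
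without losing the decidability of parameterized safety verification, and what
verification then costs. Programs may create arbitrarily many tasks, phasers
and objects, and phases may drift arbitrarily far apart. We assume that objects
can be reset, that Boolean registers are available, and that a bound is given
on the \emph{depth}, the length of simple paths in the graph of registrations.
An object type \emph{stutters} if, for some $d\ge1$, a legal history stays
legal whenever one of its operations is repeated $d$ more times in a row with
the same response. If all available types stutter, control reachability is
$\Feps$-complete. Otherwise it is undecidable, already with a single barrier.
The same criterion governs the decidability of deadlock detection when phase
gaps are bounded as well. The $\Feps$ lower bound needs only plain phasers and
global Boolean variables. It implies that Peano arithmetic cannot prove the
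termination of any decision procedure that handles all depth bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the safety of programs in which arbitrarily many tasks synchronize
through \emph{phasers}~\cite{phasers} and communicate through shared objects.
A phaser keeps a signal phase and a wait phase for every task registered on it.
A task advances its signal phase freely. It advances its wait phase only after
all registered tasks have signalled beyond that phase. Tasks join a phaser by
creating it or by being spawned, and they may leave at any time. Barriers and
producer-consumer patterns are special cases.

Ganjei, Rezine, Henrio, Eles and Peng~\cite{source} initiated the parameterized
verification of such programs. They showed that control reachability, which
covers assertions and races, is decidable when finitely many phasers are
generated and tasks share Boolean variables. Decidability is lost if phasers
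can be generated without restriction, or if a barrier can elect one task to run
a block atomically. Their wider aim was to find out which synchronization
constructs make verification undecidable, and they name test-and-set as a
likely one. They give no complexity bounds.

Programs use phasers together with locks, atomic integers and reduction
variables~\cite{accumulators}. We therefore ask the question for all
finite-state object types at once. Objects are allocated dynamically and can be
reset to their initial state. In place of a bound on the number of phasers we
only assume a bound on the \emph{depth}, that is, on the length of chains of
tasks linked by common phasers or objects. This allows unboundedly many nested
teams, each with its own phasers and objects.

The answer depends on one condition. View a type as the language $L$ of its
legal histories, in which a letter is an operation with its response. The type
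\emph{stutters} if there is a $d\ge1$ such that
\[
  uav\in L \quad\text{implies}\quad ua^{d+1}v\in L
\]
for all words $u,v$ and all letters $a$. For every finite library of resettable
finite-state types that contains the Boolean register, we prove the following.
\begin{itemize}
\item If all types stutter, control reachability with a given depth bound is
  decidable and lies in the fast-growing class $\Feps$ of~\cite{schmitz}. The
  same holds for deadlock detection if the gaps between phases are bounded too.
\item Control reachability with a given depth bound is $\Feps$-hard, already
  for plain phasers and global Boolean variables. Hence no decision procedure
  for it can be proved to terminate in Peano arithmetic.
\item If some type does not stutter, both problems are undecidable. One object
  of that type, one barrier and finitely many Boolean variables suffice.
\end{itemize}
The upper bound rests on an ordering of configurations by graph coverings whose
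local multiplicities are $1$ modulo $d$. We bound its bad sequences by a direct
Ramsey argument. The lower bound stores ordinals in trees of tasks and uses
signal phases as deadlines for comparing them.

\paragraph{Related work.}
We build on~\cite{source} and on its predecessor~\cite{fmcad}, which treats
boundedly many tasks. From~\cite{source} we take the measurement of phases
against a level, the idea that one task may stand for several, and the
representation of a counter by a number of tasks. Letting processes imitate
each other is also the basis of~\cite{egm}, and graph coverings have served
this purpose since~\cite{angluin}. In anonymous distributed computing,
idempotence~\cite{gr} and idemdicence~\cite{afr} characterize the objects that
can be implemented from registers and from broadcast. Idempotence is close to
stuttering with $d=1$.

Bounding the depth is due to Meyer~\cite{meyer}. Decidability then usually
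follows from the subgraph ordering~\cite{ding}. Coverability is
$\Feps$-complete for depth-bounded processes~\cite{bala} and for priority
channel systems~\cite{hss}, and fixed depths are analysed in~\cite{nrcs,dms}.
Neither bound carries over directly. The subgraph ordering is not a simulation
for phasers, because an additional task can block a wait. The lower bounds rely
on steps that select exactly one process or position, which stuttering objects
cannot enforce. We keep the scheme of computing a fast-growing function and
then its inverse~\cite{schnoebelen,hss}. Surjections that respect weights in a
finite abelian group are studied by Sam and Snowden~\cite{ss}, whereas we need
unbounded labels and nesting. Our use of arrays follows
Nash-Williams~\cite{nw}.

\paragraph{Outline.}
Sec.~\ref{sec:example} gives an example. Sec.~\ref{sec:language} defines the
model and states the main theorems. Sec.~\ref{sec:symbolic} introduces the
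ordering and bounds its bad sequences, and Sec.~\ref{sec:proc} derives the
decision procedure. Sec.~\ref{sec:limits} proves the lower bounds.
Sec.~\ref{sec:conc} collects the results.

\section{Motivating example}
\label{sec:example}

\begin{figure}[t]
\small
\begin{verbatim}
main(){                Leader(g){                  Worker(p){
  g = new(Sum4);         p = new(Sum4);              p.add(1);
  while(ndet())          while(ndet()){              p.signal();
    asynch(Leader,g);      asynch(Worker,p);       }
  g.drop();                asynch(Worker,p); }
}                        p.next();
                         assert(even(p.read()));
                         g.next(); }
\end{verbatim}
\caption{Unboundedly many teams of unbounded size. Each phaser carries a sum
modulo $4$.}
\label{fig:teams}
\end{figure}

In Fig.~\ref{fig:teams}, the main task starts any number of leaders. Each
leader creates a phaser with an accumulator that adds modulo $4$, and spawns
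workers in pairs. It executes $\code{next}$, a signal followed by a wait, and
then asserts that the sum is even. The numbers of phasers and objects are
unbounded. The depth is at most $7$, since a longest chain leads from a worker
through $\code{g}$ to a worker of another team.

The assertion holds for reasons of parity. A representation in which one worker
stands for any positive number of workers cannot establish it. The same issue
arises with the assignment $\code{b:=\neg b}$. One worker may, however, stand
for $1,5,9,\dots$ workers, because five consecutive additions have the effect
of one. Now let the sum saturate at $2$ instead of wrapping around. Reading $1$
then certifies that exactly one task has added. With barriers, this is enough
to simulate counter machines. Table~\ref{tab:types} lists further types.

\begin{table}[t]
\centering
\caption{Examples of types. Accumulators have a read operation and updates that
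return nothing. A sticky bit returns the first value ever proposed to it.}
\label{tab:types}
\begin{tabular}{|l|c||l|}
\hline
Stuttering & $d$ & Not stuttering\\
\hline
read/write register, sticky bit & $1$ & lock, test-and-set\\
min, max, and, or accumulators & $1$ & compare-and-swap\\
Booleans with atomic assignments & $2$ & fetch-and-add modulo $m\ge2$\\
sum accumulator modulo $m$ & $m$ & sum accumulator saturating at $2$\\
\hline
\end{tabular}
\end{table}

\section{Phaser programs with objects and reachability}
\label{sec:language}

\paragraph{\bf Object types.}
An \emph{event} is an operation together with a response. A \emph{type} is a
nonempty prefix-closed regular language $L$ over a finite set of events. For a
language $R$ write $R\cdot u=\{v\mid uv\in R\}$. The \emph{states} of $L$ are
its nonempty residuals $L\cdot u$, and $L$ is the initial state. An event $a$
is enabled in a state $R$ if $R\cdot a\ne\emptyset$, and it leads to
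$R\cdot a$.

\begin{definition}[Stuttering]
A type $L$ has \emph{period} $d\ge1$ if $R\cdot a\subseteq R\cdot a^{d+1}$ for
all states $R$ and events $a$. It \emph{stutters} if it has a period.
\end{definition}

This is the condition of Sec.~\ref{sec:intro}. Multiples of a period are
periods. Let $e_L$ be the factorial of the number of residuals of $L$. Then
\begin{equation}
\label{eq:idem}
  R\cdot a^{2e_L}=R\cdot a^{e_L}\qquad\text{for all residuals $R$ and events $a$.}
\end{equation}
So $L$ stutters iff $e_L$ is a period, which can be checked on an automaton for
$L$. Finitely many stuttering types have the common period $\prod_L e_L$.

\paragraph{\bf Programs and configurations.}
A \emph{cell} consists of a phaser and an object. Either part may be left
unused. A \emph{program} is a finite automaton whose transitions are labelled
with the statements below, over a finite set $V$ of local variables.

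A \emph{configuration} is a finite simple bipartite graph of tasks and cells,
whose edges are the registrations. A task is labelled with a control state, and
a cell with a type and a state of that type. An edge is labelled with a name in
$V\cup\{-\}$, a wait phase $w\in\N$ and a signal phase $s\in\N$. For each
$v\in V$, a task has at most one edge named $v$. The initial configuration
$c_{\mathit{init}}$ consists of one task, $\code{main}$, in the initial control
state. In a step, a task $t$ takes a transition and executes its statement.
\begin{itemize}
\item $v=\code{new}(L)$ creates a cell of type $L$ in its initial state, joined
  to $t$ by an edge $(v,0,0)$. A former edge of $t$ named $v$ is renamed $-$.
\item $\code{asynch}(q,\sigma)$, for an injective partial map $\sigma$ on $V$,
  creates a task in state $q$. For each $v$ in the domain of $\sigma$, the new
  task gets an edge named $v$ with the same cell and phases as the edge
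  $\sigma(v)$ of $t$.
\item $v.\code{signal}$ increments the signal phase of the edge $v$.
\item $v.\code{wait}$ increments its wait phase. It is enabled only if that
  phase is smaller than the signal phases of all edges at the same cell.
\item $v.a$ performs the event $a$ on the object, provided $a$ is enabled, and
  $v.\code{reset}$ restores the initial state of the object.
\item $v.\code{drop}$ deletes the edge $v$, $\code{exit}$ deletes $t$ with its
  edges, and $\code{skip}$ does nothing.
\end{itemize}
A statement that needs a missing edge is disabled. We abbreviate
$v.\code{signal};v.\code{wait}$ by $v.\code{next}$. Calling an operation and
branching on its response is a choice among events. A \emph{global} variable is
a cell that $\code{main}$ creates at the start and that is passed on in every
$\code{asynch}$.

As in~\cite{source}, every registration allows both signals and waits. The
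non-atomic programs of~\cite{source} are obtained with one global object that
holds all Boolean variables. Its events are the tests and assignments, with
nondeterministic choices resolved. Each event is a partial function $f$ on
valuations with $f^3=f$, so this type has period $2$. The only difference is
that we forget the unusable reference to a dropped phaser.

\paragraph{\bf Reachability.}
A \emph{pattern} is a configuration without phases. A configuration
\emph{includes} a pattern if it has an induced copy of it with the same control
states, types and names, and with object states that contain those of the
pattern. Assertion violations and races are described by finite sets of
patterns. So are registration errors, once control states record which
variables are bound.

A task is \emph{blocked by} a task $t'$ if its only transition is a wait on a
cell where its wait phase equals the signal phase of $t'$. A \emph{deadlock} is
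a configuration with a nonempty set of tasks each of which is blocked by a
member of the set.

The \emph{depth} of a configuration is the largest number of vertices on a
simple path. A program has depth at most $k$ if all its reachable
configurations do. A program that creates at most $K$ cells has depth at most
$2K+1$.

\begin{definition}[Bounded-depth problems]
Let $\Lib$ be a set of types. The input of both problems below contains a
program over $\Lib$ and a number $k\ge1$.
\begin{itemize}
\item $\Reach(\Lib)$ is also given a finite set of patterns. It asks whether
  some reachable configuration includes one of them or has depth above $k$.
\item $\Dead(\Lib)$ asks whether some reachable configuration is a deadlock,
  has depth above $k$, or has an edge with $s-w>k$.
\end{itemize}
\end{definition}

For programs that respect the bound $k$, these are control reachability and
deadlock detection. A violation of the bound is reported, so no promise about
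the input is needed. Discarding the violating runs would be a different
question, akin to the undecidable $K$-control-reachability of~\cite{source}.

We use the fast-growing functions $F_\alpha$ and the classes of~\cite{schmitz}.
The class $\mathcal F_{<\varepsilon_0}$ consists of the functions computable in
time bounded by a fixed iterate of some $F_\alpha$ with $\alpha<\varepsilon_0$.
The class $\Feps$ consists of the problems decidable in time
$F_{\varepsilon_0}(p(n))$ for some $p\in\mathcal F_{<\varepsilon_0}$. Hardness
refers to reductions in $\mathcal F_{<\varepsilon_0}$.

\begin{theorem}
\label{thm:main}
Let $\Lib$ be a finite set of types that contains the Boolean register. If all
types in $\Lib$ stutter, then $\Reach(\Lib)$ is $\Feps$-complete and
$\Dead(\Lib)$ is in $\Feps$. Otherwise both problems are undecidable.
\end{theorem}

This follows from Thms.~\ref{thm:upper}, \ref{thm:undec} and~\ref{thm:hard}.

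\section{A covering-based symbolic representation}
\label{sec:symbolic}

Fix a program whose types have a common period $d$. We use a configuration to
represent all the configurations that cover it.

\paragraph{\bf Gaps.}
Give each cell a level $\ell$, initially $0$. Add a step, called a \emph{tick},
that increments $\ell$ if all signal phases at the cell exceed $\ell$. Let a
wait be enabled iff $w<\ell$. Then $w\le\ell\le s$ is an invariant of every
edge, so a wait that is enabled now was enabled before. Conversely, a wait that
was enabled before is enabled now after at most one tick. Thus erasing ticks
and levels gives exactly the original runs.

The new steps depend only on the \emph{wait gap} $\ell-w$ and the \emph{signal
gap} $s-\ell$. In this section and the next, edges carry these two natural
numbers in place of phases. A signal increments a signal gap and a wait
decrements a wait gap. A tick moves one unit from the signal gap to the wait
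gap on all edges at a cell. The difference $s-w$ is the sum of the two gaps. A
wait phase equals a signal phase at the same cell iff the two corresponding
gaps are $0$. We write $\|c\|$ for the number of vertices of $c$ plus its
largest gap.

\paragraph{\bf Coverings.}
Order control states by equality, states of the same type by inclusion, and
edge labels with the same name by comparing both gaps.

\begin{definition}[Covering]
We write $e\sqsubseteq c$ if there are maps $h$ from the vertices of $c$ to
those of $e$, and $\iota$ in the other direction, with
$h\circ\iota=\mathrm{id}$, such that:
\begin{enumerate}
\item[(a)] $h$ maps each vertex to a vertex, and each edge to an edge, whose
  label is smaller or equal;
\item[(b)] for every vertex $y$ of $c$ and every neighbour $x$ of $h(y)$, the
  number of neighbours of $y$ in $h^{-1}(x)$ belongs to $1+d\N$;
\item[(c)] $\iota$ maps edges to edges.
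\end{enumerate}
We write $e\eqsub c$ if, in addition, $h$ preserves all gaps.
\end{definition}

We say that $y$ lies \emph{over} $h(y)$. By (a) and (c), $\iota$ embeds $e$ as
an induced subgraph of $c$. Hence $c$ includes every pattern that $e$ includes,
and its depth is at least that of $e$. If $e\eqsub c$, then deadlocks and large
gaps of $e$ also occur in $c$.

\begin{lemma}[Simulation]
\label{lem:sim}
If $e\sqsubseteq c$ and $e\to e'$, then $c\to^*c'$ for some $c'$ with
$e'\sqsubseteq c'$. The same holds for $\eqsub$.
\end{lemma}

\begin{proof}
A tick on a cell $p$ is matched by a tick on every cell over $p$. These ticks
are enabled by (a), and all gaps change in the same way as their images.

Otherwise a task $t$ moves. Let each task of $T=h^{-1}(t)$ take the same
transition, one after the other. Suppose $t$ has an edge named $v$ to a cell
$p$. By (a) and (b), every task in $T$ has an edge named $v$, and these are
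exactly the edges over $tp$. Each cell over $p$ meets a number of them that
lies in $1+d\N$.

For $\code{signal}$, $\code{wait}$, $\code{drop}$, $\code{exit}$ and
$\code{skip}$, the steps are enabled by (a). Every vertex or edge of $c$ is
changed or deleted exactly as its image is, so $h$ and $\iota$ still work.

For $v.a$, let $R$ be the state of $p$. A cell over $p$ has a state
$R'\supseteq R$ and receives the event $1+jd$ times for some $j\ge0$. We have
\[
  R'\cdot a^{1+jd}\ \supseteq\ R\cdot a^{1+jd}\ \supseteq\ R\cdot a\ \ne\ \emptyset .
\]
So all these events are enabled and (a) is preserved. For $v.\code{reset}$,
every cell over $p$ is reset at least once. In both cases no other object is
touched.

For $\code{new}$ and $\code{asynch}$, let $h$ send the vertices created by $T$
to the vertex created by $t$. Let $\iota$ send the latter to the vertex created
by $\iota(t)$. Conditions (a) and (c) are clear. A new vertex of $c$ has
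exactly one neighbour over each neighbour of its image. After $\code{new}$,
each task in $T$ has exactly one new neighbour. After $\code{asynch}$, a cell
over a passed cell has as many new neighbours as it has neighbours in $T$.
Hence (b) holds. \qed
\end{proof}

The rest of the section proves the following bound.

\begin{theorem}
\label{thm:length}
For every increasing primitive recursive function $B$ there is a primitive
recursive function $p$ with the following property. Let $m$ bound $d$, $k$ and
the size of the program with its types. Let $c_m,c_{m+1},\dots,c_N$ be
configurations of depth at most $k$ with $\|c_i\|\le B(i)$, where
$N\ge F_{\varepsilon_0}(p(m))$. Then $c_i\sqsubseteq c_j$ for some $i<j$. If
all gaps are at most $k$, then $c_i\eqsub c_j$ for some $i<j$.
\end{theorem}

\paragraph{\bf Encodings of configurations.}
For a quasi-order $A$, let $\M(A)$ be the set of finite multisets over $A$.
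Elements of multisets are always counted with multiplicity. We order $\M(A)$ by
letting $X\le Y$ if there is a map $h\colon Y\to X$ with $h(y)\le y$ for all
$y$, and with $|h^{-1}(x)|\in1+d\N$ for all $x\in X$. Finite sets are ordered
by equality, and products componentwise.

The \emph{norm} of an element of a finite set is $0$, and that of a natural
number is its value. The norm of a tuple is the largest norm of a component.
The norm of a multiset is the maximum of its cardinality and of the norms of
its elements. All sets built below have an element of norm $0$.

Let $c$ have depth at most $k$, and take a depth-first search forest of $c$. It
has at most $k$ layers, and every edge of $c$ joins a vertex to one of its
ancestors. Record at each vertex its own label and, for each layer, the label
of the edge to its ancestor in that layer or the absence of such an edge. This
record lies in $\Lambda=\Lambda_0\times\N^{2k}$, where the finite set
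$\Lambda_0$ holds everything except the gaps, and absent gaps are set to $0$.
Define
\[
  A_0=\{\emptyset\},\qquad A_{j+1}=\M(\Lambda\times A_j).
\]
The labelled forest is an element $\enc(c)\in A_k$ of norm at most $\|c\|$. For
the last claim of Thm.~\ref{thm:length}, we record the gaps in $\Lambda_0$ as
well.

\begin{lemma}
\label{lem:enc}
If $\enc(e)\le\enc(c)$, then $e\sqsubseteq c$. If gaps are recorded in
$\Lambda_0$, then $e\eqsub c$.
\end{lemma}

\begin{proof}
Unfolding the order gives a map $h$ between the forests that preserves layers,
parents and the $\Lambda_0$-parts of records, and does not increase gaps. Every
root of $e$ has a preimage. For every $y$ and every child $x$ of $h(y)$, the
number of children of $y$ over $x$ is in $1+d\N$. A vertex is adjacent to one
of its ancestors iff their images are adjacent, and (a) follows. Choose $\iota$
from the roots downwards so that it preserves parents. This gives (c).

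For (b), let $x$ be a neighbour of $h(y)$. If $x$ is an ancestor of $h(y)$, the
only neighbour of $y$ over $x$ is its ancestor in the layer of $x$. Otherwise
the neighbours of $y$ over $x$ are all its descendants over $x$. Their number
is in $1+d\N$ by induction on the distance from $h(y)$ to $x$, because a sum of
$1+jd$ numbers from $1+d\N$ is again in $1+d\N$. \qed
\end{proof}

\paragraph{\bf Arrays.}
Fix $B$ and a finite index set $I\subseteq\N$. All tuples of indices are
strictly increasing. For $n$-tuples we write $s\sh t$ if
$s=(i_0,\dots,i_{n-1})$ and $t=(i_1,\dots,i_n)$ with $i_0<\dots<i_n$. We then
write $st$ for $(i_0,\dots,i_n)$. Note that $s\sh t\sh u$ implies $st\sh tu$.
An \emph{$n$-array} in $A$ maps each $n$-tuple $s$ to an element $f(s)\in A$ of
norm at most $B(\max s)$. It \emph{ascends} on $H\subseteq I$ if $f(s)\le f(t)$
for all $s\sh t$ from $H$.

A \emph{test} is a predicate on the tuples of some length, called its arity.
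Put
\[
  G(x)=x^{x+1}B(x)+2x+2 .
\]
A set $H\subseteq I$ is \emph{good} for a family of tests if every test is
constant on the tuples from $H$, if $\min H$ is at least $d$ and at least every
arity, and if $|H|\ge G(\min H)$. The family \emph{enforces} a property of $H$
if all its good sets have that property. A union of families enforces the
conjunction of their properties.

\begin{lemma}
\label{lem:num}
For every $n$-array $f$ in $\N$, four tests of arity at most $n+2$ enforce the
following: either $f(t)=f(s)$ for all $s\sh t$ from $H$, or $f(t)>d\cdot f(s)$
for all $s\sh t$ from $H$.
\end{lemma}

\begin{proof}
We truncate values at an earlier index, as in~\cite{km}. Let
$C(i)=d^{n+1}B(i)$ and $f_i(s)=\min(f(s),C(i))$. Two tests on $st$ are
$f(t)>d\cdot f(s)$ and $f(t)=f(s)$. Two tests on $(i,st)$ are $f_i(s)<f_i(t)$
and $f_i(s)>f_i(t)$.

Let $H$ be good and take $i=\min H$. The set $H\setminus\{i\}$ has
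$|H|-n>C(i)+1$ tuples of $n$ consecutive elements. So $f_i$ cannot be strictly
monotone along them. Hence the last two tests are false on all tuples from $H$.

Suppose that the first test is false on $H$ too. Let $s_0\sh s_1\sh\cdots$ be
the tuples of $n$ consecutive elements of $H$, and now take $i=\max s_0$. Then
$i<\min s_n$, and both $f(s_n)$ and $f(s_{n+1})$ are at most
$d^{n+1}f(s_0)\le C(i)$. Therefore
$f(s_n)=f_i(s_n)=f_i(s_{n+1})=f(s_{n+1})$. So the second test is true on $H$.
\qed
\end{proof}

Say that $A$ has \emph{cost} $(a,b)$, where $a\ge2$, if for every $n$ and every
$n$-array in $A$, at most $b$ tests of arity at most $n+a$ enforce that the
array ascends. By Lem.~\ref{lem:num}, $\N$ has cost $(2,4)$. A finite set $A$
has cost $(2,|A|)$, using one test for each value. A product of sets of costs
$(a,b)$ and $(a',b')$ has cost $(\max(a,a'),b+b')$.

Say that $X$ \emph{embeds} in $Y$ if an injection sends each $x\in X$ to some
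$y\in Y$ with $x\le y$.

\begin{lemma}
\label{lem:hall}
Let $A$ have cost $(a,b)$, and let $f$ be an $n$-array in $\M(A)$.
\begin{enumerate}
\item $b+1$ tests of arity at most $n+a+1$ enforce that, for all $s\sh t$ from
  $H$, every element of $f(t)$ is above an element of $f(s)$.
\item $b+6$ tests of arity at most $n+a+2$ enforce that, for all $s\sh t$ from
  $H$, the multiset $f(s)$ embeds in $f(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases one test is the stated property of $st$. The other tests exclude
that it is false throughout $H$. Below, $s\sh t\sh u$ are tuples from $H$.

(1) Let $y(st)$ be an element of $f(t)$ above no element of $f(s)$, or an
element of norm $0$ if there is none. Enforce that the $(n+1)$-array $y$
ascends. If the property fails throughout $H$, then $y(tu)$ is above no element
of $f(t)$. But $y(tu)\ge y(st)\in f(t)$, a contradiction.

(2) If $f(s)$ does not embed in $f(t)$, Hall's theorem gives a submultiset
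$S(st)$ of $f(s)$ such that fewer than $|S(st)|$ elements of $f(t)$ are above
an element of $S(st)$. Otherwise let $S(st)$ be empty. Apply (1) to $S$, and
Lem.~\ref{lem:num} to its cardinality. Every element of $S(tu)\subseteq f(t)$
is then above an element of $S(st)$. If the property fails throughout $H$, this
gives $|S(tu)|<|S(st)|$, contrary to Lem.~\ref{lem:num}. \qed
\end{proof}

The next lemma handles the congruence condition. We pack elements into groups
of size $d$ that can be absorbed together, and show that the number of unpacked
elements cannot grow.

\begin{lemma}
\label{lem:mod}
If $A$ has cost $(a,b)$, then $\M(A)$ has cost $(a+3,(d+2)b+18)$.
\end{lemma}

\begin{proof}
Let $f$ be an $n$-array in $\M(A)$. For $s\sh t$, remove from $f(t)$, for as
long as possible, groups of $d$ elements that have a common lower bound in
$f(s)$. Let $P(st)\in\M(A^d)$ be the multiset of groups, each listed in some
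order, and let $R(st)$ be what remains. Then
\begin{equation}
\label{eq:rest}
  \text{each element of $f(s)$ is below at most $d-1$ elements of $R(st)$.}
\end{equation}
Both $P$ and $R$ are $(n+1)$-arrays. Use the test $f(s)\le f(t)$, both parts of
Lem.~\ref{lem:hall} for $R$, its second part for $P$, and Lem.~\ref{lem:num}
for the cardinality of $R$. These are $1+(b+1)+(b+6)+(db+6)+4$ tests of arity
at most $n+a+3$.

Let $H$ be good, and take $s\sh t\sh u$ from $H$. Every element of $R(tu)$ is
above an element of $R(st)\subseteq f(t)$. By~\eqref{eq:rest} for $t\sh u$, we
get $|R(tu)|\le(d-1)|R(st)|$. Lem.~\ref{lem:num} now forces $|R(tu)|=|R(st)|$.
So the embedding of $R(st)$ in $R(tu)$ is a bijection.

Together with the embedding of $P(st)$ in $P(tu)$, it gives an embedding of
$f(t)$ in $f(u)$ that misses only whole groups of $P(tu)$. Define
$h\colon f(u)\to f(t)$ by inverting this embedding and sending each missed
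group to one of its common lower bounds in $f(t)$. All fibres of $h$ have sizes
in $1+d\N$. Thus $f(t)\le f(u)$, and the first test is true throughout $H$.
\qed
\end{proof}

It remains to find a good set. We use the known bound on the Paris--Harrington
theorem, in the following form.

\begin{theorem}[\cite{ks,ph}]
\label{thm:ks}
For every primitive recursive $G$ there is a primitive recursive $p_0$ such
that, if $N\ge F_{\varepsilon_0}(p_0(n))$, then any $n$ tests of arity at most
$n$ are all constant on some set $H\subseteq\{n,\dots,N\}$ with
$|H|\ge G(\min H)$.
\end{theorem}

Ketonen and Solovay~\cite{ks} prove the bound for one colouring and $G(x)=x$.
The lemmas of~\cite[Sec.~2]{ph} reduce several colourings, a lower limit on
$H$, and a primitive recursive $G$ to that case.

\begin{proof}[of Thm.~\ref{thm:length}]
The map $i\mapsto\enc(c_i)$ is a $1$-array in $A_k$. Apply the product rule and
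Lem.~\ref{lem:mod} $k$ times. This yields a family of tests enforcing that the
array ascends. Their number and arities are at most some $n\ge m$ that is
primitive recursive in $m$. If $N\ge F_{\varepsilon_0}(p_0(n))$, then
Thm.~\ref{thm:ks} provides a good set $H$. For $i<j$ in $H$ we have
$\enc(c_i)\le\enc(c_j)$, and Lem.~\ref{lem:enc} concludes. \qed
\end{proof}

\section{A verification procedure and its complexity}
\label{sec:proc}

We use a backward search in the style of well-structured transition
systems~\cite{acjt,fs}. Consider an instance of $\Reach$ with stuttering types.
Call a configuration \emph{admissible} if its depth is at most $k$. Let $\Bad$
consist of the configurations that include one of the patterns or are not
admissible. For a set $E$ of configurations, let
$\up E=\{c\mid e\sqsubseteq c\text{ for some }e\in E\}$.

For $\Dead$, admissibility also requires the two gaps of each edge to sum to at
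most $k$, deadlocks replace the patterns, and $\eqsub$ replaces $\sqsubseteq$.
In both cases $\up\Bad=\Bad$, as observed after the definition of coverings.

\begin{quote}
\textbf{Procedure} check
\begin{enumerate}
\item Set $\Vis=\emptyset$.
\item While there is an admissible $c\notin\up\Vis$ that is in $\Bad$ or has a
  successor in $\Bad\cup\up\Vis$, add such a $c$ to $\Vis$.
\item Answer \texttt{reachable} iff $c_{\mathit{init}}\in\up\Vis$.
\end{enumerate}
\end{quote}

\begin{lemma}[Correctness]
\label{lem:correct}
If the procedure stops, it answers \texttt{reachable} iff $\Bad$ is reachable.
\end{lemma}

\begin{proof}
By Lem.~\ref{lem:sim} and $\up\Bad=\Bad$, it is an invariant that every member
of $\up\Vis$ can reach $\Bad$. Conversely, take a shortest run from
$c_{\mathit{init}}$ to $\Bad$. If it has no steps, then $c_{\mathit{init}}$ is
admissible and in $\Bad$, so it lies in $\up\Vis$ when the loop ends. Otherwise
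all configurations of the run except the last are admissible. By backward
induction along the run, they all lie in $\up\Vis$ when the loop ends. \qed
\end{proof}

To execute the loop we use counting monadic second-order logic (CMSO), which
can express the cardinality of a set modulo a constant. Given $k$ and a CMSO
sentence on graphs with finitely many labels, one can decide whether the
sentence has a finite model of tree-width at most $k$, and compute such a
model. The construction by tree automata takes primitive recursive
time~\cite{courcelle,ce}.

\begin{lemma}[Effectiveness]
\label{lem:effective}
In time primitive recursive in the instance and $\Vis$, one can decide whether
a configuration $c$ as in line~2 exists, and compute one.
\end{lemma}

\begin{proof}
For $\Dead$, admissible configurations have finitely many possible labels. For
$\Reach$, let $M\ge0$ bound the gaps in $\Vis$. Membership in $\Bad$ ignores
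gaps, and membership in $\up\Vis$ depends only on their minima with $M$. A step
tests gaps only for being positive, and copies them or changes them by at most
one. So truncating all gaps of $c$ at $M+1$ preserves the condition of line~2.
Again finitely many labels suffice.

For a fixed $e$, the property $e\sqsubseteq c$ is expressible in CMSO. Quantify
the set $h^{-1}(x)$ and the vertex $\iota(x)$ for each vertex $x$ of $e$, and
state (a), (b) and (c). The same holds for $\eqsub$. Being a configuration,
admissibility and membership in $\Bad$ are expressible as well.

Once a transition or tick and the acting vertex are fixed, the successor is
first-order definable in $c$, with at most one additional vertex. A CMSO
property of the successor therefore translates into one of $c$~\cite{ce}. So
the condition of line~2 is a CMSO sentence. Its models have tree-width at most
$k$, since they have depth at most $k$. \qed
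\end{proof}

\begin{theorem}
\label{thm:upper}
For programs whose types all stutter, $\Reach$ and $\Dead$ are in $\Feps$. This
holds even if the types are given as automata in the input.
\end{theorem}

\begin{proof}
Let $m$ bound $k$, the common period $d$ and the size of the instance. We can
take $m$ primitive recursive in that size. Let $c_m,c_{m+1},\dots$ be the
configurations that Lem.~\ref{lem:effective} adds. There is an increasing
primitive recursive $g$, independent of the instance, that bounds the size of
all data after an iteration in terms of their size before it. Hence
$\|c_i\|\le B(i)$ for $B(i)=g^i(i)$.

No $c_j$ covers an earlier $c_i$. By Thm.~\ref{thm:length}, the loop ends
within $F_{\varepsilon_0}(p(m))$ iterations. The total time is primitive
recursive in this number. Such time bounds lie within $\Feps$
by~\cite[Lem.~4.6]{schmitz}, and the answer is correct by
Lem.~\ref{lem:correct}. \qed
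\end{proof}

\section{Limits of verification}
\label{sec:limits}

Both reductions use programs that proceed in \emph{rounds}. All tasks are
registered on one global phaser $\code{g}$. To begin a round, $\code{main}$
writes a message from a finite set into global Boolean variables. Every task,
including $\code{main}$, then executes $\code{g.next}$, a \emph{reaction} to
the message, and $\code{g.next}$ again. A task spawned during a reaction
performs its initial actions and joins at the second $\code{g.next}$.

The main task passes the second $\code{g.next}$ only after all reactions have
finished. So every task sees the message of every later round until it exits,
and a task that gets stuck in a reaction stops $\code{main}$ forever. Between
rounds, $\code{main}$ may do further work.

\subsection{Types that do not stutter}

\begin{theorem}
\label{thm:undec}
If $\Lib$ contains the Boolean register and a type $L$ that does not stutter,
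then $\Reach(\Lib)$ and $\Dead(\Lib)$ are undecidable. This holds for programs
with one object of type $L$, a fixed number of Boolean variables, and one
phaser that is used only through $\code{next}$.
\end{theorem}

\begin{proof}
For each $m\in\{2,\dots,2e_L\}$, the number $m-1$ is not a period. So there are
words $u_m,v_m$ and an event $a_m$ with $u_ma_mv_m\in L$ and
$u_ma_m^mv_m\notin L$. By~\eqref{eq:idem}, for every $j\ge2$ there is an $m$ in
this range such that $a^j$ and $a^m$ act alike on residuals for all $a$. Hence,
for $j\ge1$,
\begin{equation}
\label{eq:one}
  u_ma_m^jv_m\in L\ \text{ for all } m\in\{2,\dots,2e_L\}
  \qquad\text{iff}\qquad j=1 .
\end{equation}

We simulate a two-counter machine~\cite{minsky}. Its state is kept by
$\code{main}$, and the value of a counter $z$ is the number of $z$-tasks. To
increment $z$, the main task spawns a $z$-task. To test $z$ for zero, it sends
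a message on which every $z$-task gets stuck.

To decrement $z$, it clears a flag and calls for volunteers. Any $z$-task may
volunteer, and then sets the flag. After the round, $\code{main}$ checks that
the flag is set, so there are $j\ge1$ volunteers. Then, for each $m$ in turn,
$\code{main}$ resets the object and performs $u_m$, runs a round in which every
volunteer performs $a_m$ once, and performs $v_m$. In a last round the
volunteers exit. By~\eqref{eq:one}, this can be completed iff $j=1$.

So $\code{main}$ reaches the halting state iff the machine halts. The number of
cells, and with it the depth, is bounded by a constant $k$ that depends only on
$L$. This proves the claim for $\Reach$.

For $\Dead$, let $\code{main}$ on halting wait on the cell of a Boolean
variable. It has never signalled there, so it blocks itself. This is the one
use of a phaser other than $\code{g.next}$. No other deadlock is possible. A
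task waiting on $\code{g}$ has $s=w+1$, so if it blocks another such task, its
wait phase is strictly smaller. Finally, $s-w\le1$ on all edges. \qed
\end{proof}

For $\Dead$, the restriction to one phaser in Thm.~\ref{thm:undec} thus excepts
the final wait that creates the deadlock.

\subsection{Hardness for plain phasers}

\begin{theorem}
\label{thm:hard}
If $\Lib$ contains the Boolean register, then $\Reach(\Lib)$ is $\Feps$-hard.
This holds for programs that respect the given depth bound and use no objects
other than global Boolean variables written by $\code{main}$.
\end{theorem}

We first build a register for ordinals. It cannot be read, but $\code{main}$
can propose an ordinal and is blocked unless the proposal is at most the stored
value.

\paragraph{\bf Terms.}
The only term of height $0$ is the word $[_0\,]_0$. A term of height $h>0$ is a
word $x=[_h\,x_1\cdots x_m\,]_h$ with $m\ge0$. Each \emph{child} $x_i$ is a term
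of height $h-1$ or, if $i>1$, the placeholder $\bullet_{h-1}$. A term is
\emph{empty} if it has no children, and \emph{plain} if it contains no
placeholder. Its value is
\[
  \val(x)=\omega^{\mu_1}+\dots+\omega^{\mu_m},\qquad
  \mu_j=\min\{\val(x_i)\mid i\le j,\ x_i\ne\bullet_{h-1}\}.
\]
This sum is in Cantor normal form, so values are ordered like their exponent
sequences, lexicographically. A placeholder repeats the preceding exponent. We
use running minima because phasers can force a task to act by a certain
position, but do not prevent it from acting earlier. Every ordinal below a
tower of $h$ many $\omega$'s has a \emph{canonical} term of height $h$, whose
children are the canonical terms of its exponents.

\paragraph{\bf Monitors.}
Fix a height $D$. A message has two components, the \emph{store channel} and
the \emph{query channel}. Each carries a bracket, a placeholder or a blank.
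Ignoring blanks, $\code{main}$ sends plain terms of height $D$ on the store
channel, and terms of height $D$ on the query channel.

A \emph{monitor} of height $h$ is a task, either \emph{weak} or \emph{strict},
that is spawned in a round with $[_h$ on the store channel. It \emph{stores}
the term that begins there. It is registered on the phasers $\code{go}$ and
$\code{due}$ of its parent and, if it is strict, on the parent's $\code{fin}$.
It calls these $\code{go}'$, $\code{due}'$ and $\code{fin}'$. It behaves as
follows, and ignores all other messages.
\begin{enumerate}
\item \emph{Initial actions.} It signals $\code{go}'$. If it is strict, it
  drops one of $\code{due}'$ and $\code{fin}'$, chosen nondeterministically. It
  creates its own phasers $\code{go}$, $\code{due}$, $\code{fin}$ and
  $\code{len}$.
\item \emph{Storing.} At each $[_{h-1}$ on the store channel, it spawns a weak
  and a strict monitor of height $h-1$, and then signals $\code{due}$ and
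  $\code{len}$. At $]_h$ on that channel, it signals $\code{len}$ once more if
  it is weak, and becomes idle.
\item \emph{Idle.} In any later round with $[_h$ on the query channel, it may
  \emph{start} on the term that begins there. To do so it waits on $\code{go}'$
  and signals $\code{go}$.
\item \emph{Started.} At each $]_{h-1}$ or $\bullet_{h-1}$ on the query
  channel, it waits on $\code{len}$ and on $\code{due}$. It may then choose to
  execute $\code{fin.next}$ and exit. At $]_h$ on that channel, it waits on
  $\code{len}$ and exits.
\end{enumerate}
A \emph{root} is a weak monitor of height $D$ spawned by $\code{main}$. It has
no primed phasers, skips the operations on them, and must start at the first
opportunity.

\begin{lemma}[Monitors]
\label{lem:monitor}
Let a monitor store $x$ and start on $y$. If it exits, then
$\val(y)\le\val(x)$, with strict inequality if it is strict. Conversely, if
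that inequality holds, the monitor and its descendants can make their choices
so that it exits by the end of $y$ and none of them gets stuck.
\end{lemma}

\begin{proof}
We use induction on the height. Let $x$ have children $x_1,\dots,x_m$ and
exponents $\mu_i$. Let $y$ have children $y_1,\dots,y_l$ and exponents $\nu_i$.
Call the two monitors that store $x_i$ the \emph{$i$-th twins}. While they are
registered, their signal phases are $i-1$ on $\code{due}$ and $0$ on
$\code{fin}$. The monitor itself has signal phase $m$ on $\code{due}$. Its
$j$-th wait on $\code{due}$ takes place at the end of $y_j$. That wait passes
iff $j\le m$ and all twins of index at most $j$ have left $\code{due}$.

Suppose the monitor exits. Until then, $\code{go}$ allows a twin to start only
after the monitor has started, and hence only on a child of $y$. Assume the
$j$-th wait on $\code{due}$ passes. For each $i\le j$, the $i$-th weak twin has
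exited after starting on one of $y_1,\dots,y_j$. By induction
$\nu_j\le\val(x_i)$. Therefore $\nu_j\le\mu_j$.

If the monitor exits at the end of $y$, this holds for all $j\le l$. It has
also passed $l+1$ waits on $\code{len}$. So $l\le m$, and $l<m$ if it is
strict. The claimed inequality follows. This case includes height $0$.

Otherwise it exits through $\code{fin}$ at the end of some $y_j$. Each strict
twin of index $i\le j$ has then left both $\code{due}$ and $\code{fin}$. It
dropped only one of them, so it has exited. By induction $\nu_j<\val(x_i)$.
Thus $\nu_j<\mu_j$, while $\nu_i\le\mu_i$ for $i<j$. Hence $\val(y)<\val(x)$.

For the converse, suppose first that the exponent sequences first differ at a
position $j\le\min(l,m)$, so that $\nu_j<\mu_j$. For $i\le j$, the $i$-th weak
twin starts on a child among $y_1,\dots,y_i$ of value $\nu_i\le\val(x_i)$. The
$i$-th strict twin drops $\code{due}'$ and starts on a child among
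$y_1,\dots,y_j$ of value $\nu_j<\val(x_i)$. By induction they exit in time, if
we let monitors react in order of increasing height within each round. Twins of
index above $j$ stay idle, and the strict ones drop $\code{fin}'$. The monitor
passes $j$ waits on each of $\code{len}$ and $\code{due}$, and exits through
$\code{fin}$.

In the remaining case $\nu$ is a prefix of $\mu$, and a proper one if the
monitor is strict. Make the same choices with $j=l$, except that no strict twin
starts. The monitor exits at the end of $y$. In both cases all unused monitors
stay idle forever, and so never get stuck. \qed
\end{proof}

In an \emph{exchange}, $\code{main}$ sends a term $x$ on the store channel and
a term $y$ on the query channel. Both begin in the same round, in which
$\code{main}$ spawns a root for $x$. The previous root starts on $y$. Let
$\alpha$ be the value stored by that root. By Lem.~\ref{lem:monitor}, the
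exchange can be completed iff $\val(y)\le\alpha$, and it replaces $\alpha$ by
$\val(x)$.

\paragraph{\bf Counters.}
The main task also has counters. Each is a private phaser, with value $s-w$. A
signal increments it. A wait decrements it and blocks at zero. Dropping the
phaser and creating a new one sets the counter to zero. There is no zero test.
With nondeterministic loops and auxiliary counters, $\code{main}$ can
nevertheless copy, double, halve and take minima \emph{weakly}: no result or
restored argument exceeds its correct value, and all correct values can be
attained. For example, a minimum is obtained by decrementing all arguments
together any number of times while incrementing a zeroed result.

\paragraph{\bf A potential.}
The \emph{width} of $\alpha=\omega^{\alpha_1}+\dots+\omega^{\alpha_m}$, with
$\alpha_1\ge\dots\ge\alpha_m$, is
$\wid(\alpha)=\max(m,\wid(\alpha_1),\dots,\wid(\alpha_m))$. Below any
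$\alpha<\varepsilon_0$ there are finitely many ordinals of each width. In the
manner of~\cite{bcw}, define
\[
  \Phi(\alpha,n)=\max\bigl(\{n\}\cup
  \{\Phi(\gamma,2n)\mid\gamma<\alpha,\ \wid(\gamma)\le n\}\bigr).
\]
This function is nondecreasing in both arguments, and $\Phi(0,n)=n$. For
$\alpha>0$ we have $\Phi(\alpha,n)=\Phi(P_n(\alpha),2n)$, where $P_n(\alpha)$
is the largest $\gamma<\alpha$ of width at most $n$.

\begin{lemma}
\label{lem:growth}
If $\alpha_0$ is a tower of $r+2$ many $\omega$'s, then
$\Phi(\alpha_0,r+2)\ge F_{\varepsilon_0}(r)$.
\end{lemma}

\begin{proof}
Take the fundamental sequences of~\cite{schmitz}, namely
$(\gamma+\omega^{\beta+1})(r)=\gamma+\omega^\beta(r+1)$ and
$(\gamma+\omega^\lambda)(r)=\gamma+\omega^{\lambda(r)}$. They satisfy
$\wid(\lambda(r))\le\wid(\lambda)+r$. The Hardy functions are given by
$\mathsf H^0(r)=r$, $\mathsf H^{\alpha+1}(r)=\mathsf H^\alpha(r+1)$ and
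$\mathsf H^\lambda(r)=\mathsf H^{\lambda(r)}(r)$. Since
$F_\alpha=\mathsf H^{\omega^\alpha}$, we have
$F_{\varepsilon_0}(r)=\mathsf H^{\alpha_0}(r)$.

We show by induction on $\alpha$ that $n\ge\wid(\alpha)+r+1$ implies
$\Phi(\alpha,n)\ge\mathsf H^\alpha(r)$, for all $n$ and $r$. This is clear for
$\alpha=0$. Otherwise one step of the recursion gives
$\mathsf H^\alpha(r)=\mathsf H^\gamma(r')$ with $\gamma<\alpha$. In both the
successor and the limit case, $\wid(\gamma)\le n$ and
$\wid(\gamma)+r'+1\le2n$. So
$\Phi(\alpha,n)\ge\Phi(\gamma,2n)\ge\mathsf H^\gamma(r')$. Finally,
$\wid(\alpha_0)=1$. \qed
\end{proof}

To invert $P_n$, we define the \emph{$n$-predecessors} of a nonempty plain term
$x=[\,x_1\cdots x_m\,]$. If $x_m$ is empty, the only one is
$[\,x_1\cdots x_{m-1}\,]$. Otherwise they are the terms
\[
  [\,x_1\cdots x_{m-1}\;y_m\,\bullet\cdots\bullet\,]
\]
with at least $n$ children, where $y_m$ is an $n$-predecessor of $x_m$.

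\begin{lemma}
\label{lem:pred}
If $y$ is an $n$-predecessor of $x$, then $P_n(\val(x))\le\val(y)$. If $x$ is
nonempty and canonical with $\wid(\val(x))\le n$, then some $n$-predecessor
attains equality.
\end{lemma}

\begin{proof}
We use induction on the height. If $x_m$ is empty, then $\val(x)=\val(y)+1$,
and both claims hold. Otherwise let $\gamma=P_n(\val(x))$, and let
$\delta=\omega^{\mu_1}+\dots+\omega^{\mu_{m-1}}$. If $\gamma\le\delta$, then
$\gamma\le\val(y)$. If not, then
$\gamma=\delta+\omega^{\gamma_m}+\dots+\omega^{\gamma_l}$ in normal form, with
$l\le n$, $\wid(\gamma_m)\le n$ and $\gamma_m<\mu_m\le\val(x_m)$. By induction
$\gamma_m\le\val(y_m)$. So all exponents of $y$ from position $m$ on are at
least $\gamma_m$. As $y$ has at least $n\ge l$ children, $\gamma\le\val(y)$.

For the second claim, pad to exactly $n$ children at every height where padding
occurs. By induction, $\val(y)$ is then smaller than $\val(x)$ and has width at
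most $n$. So it is at most $P_n(\val(x))$. \qed
\end{proof}

The main task maintains a pair $(\alpha,n)$, consisting of the stored ordinal
and a counter. It changes this pair by two kinds of steps. Terms of height $D$
form a regular language, so its finite control can generate them.

In a \emph{forward step}, it performs an exchange in which $x$ is a plain term
whose subterms have at most $n$ children each, and $y$ is $x$ with an empty
child appended. It enforces the limit by loading a weak copy of $n$ into a
counter $c_h$ at each $[_h$ of $x$, and decrementing $c_h$ for each child. It
then weakly doubles $n$. Since $\val(y)=\val(x)+1$, the new pair $(\alpha',n')$
satisfies $\alpha'<\alpha$, $\wid(\alpha')\le n$ and $n'\le2n$. So $\Phi$ does
not increase. If $\alpha>0$, the result $(P_n(\alpha),2n)$ is possible.

In a \emph{backward step}, it performs an exchange in which $x$ is any nonempty
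plain term and $y$ is any $0$-predecessor of $x$. The two words agree up to the
last empty subterm of $x$. The word $y$ omits that subterm and may have
placeholders between the remaining closing brackets. So finite control suffices
to send them in parallel. The main task guesses which subterms of $y$ are
subject to padding, at most one for each height, and counts their children. It
then weakly computes the minimum $n'$ of these counts and of
$\lfloor n/2\rfloor$.

Thus $y$ is an $n'$-predecessor of $x$. With $\alpha'=\val(x)$,
Lem.~\ref{lem:pred} gives $P_{n'}(\alpha')\le\val(y)\le\alpha$. Hence
\[
  \Phi(\alpha',n')=\Phi(P_{n'}(\alpha'),2n')\le\Phi(\alpha,n).
\]
By the second claim of that lemma, a backward step can lead from
$(P_{n'}(\alpha'),2n')$ to $(\alpha',n')$ whenever $\alpha'>0$ has width at
most $n'$ and a term of height $D$.

\begin{proof}[of Thm.~\ref{thm:hard}]
It is $\Feps$-hard to decide whether a deterministic counter machine of size
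$r$, whose counters always sum to at most $F_{\varepsilon_0}(r)$,
halts~\cite[Sec.~2.3.2]{schmitz}. We let the machine empty its counters before
it halts. Take $\alpha_0$ as in Lem.~\ref{lem:growth}, and put $n_0=r+2$,
$D=r+3$ and $\Phi_0=\Phi(\alpha_0,n_0)$. The main task proceeds as follows.
\begin{enumerate}
\item Store $\alpha_0$ and set $n=n_0$. Perform any number of forward steps.
  Set $\alpha=0$ by an exchange of two empty terms.
\item Simulate the machine until it halts. Accompany each increment by a
  decrement of $n$, and each decrement by an increment of $n$. In place of a
  successful zero test, set the tested counter to zero.
\item Perform any number of backward steps. Send the canonical term of
  $\alpha_0$ on the query channel, decrement $n$ exactly $n_0$ times, and enter
  the target state.
\end{enumerate}

Suppose the target is reached. Forward steps do not increase $\Phi$, so
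$n\le\Phi_0$ at the start of phase~2. The final checks ensure
$\alpha\ge\alpha_0$ and $n\ge n_0$. Backward steps do not increase $\Phi$, so
$n=\Phi(0,n)\ge\Phi_0$ at the end of phase~2. During that phase, the sum of $n$
and the machine's counters never increases, and it decreases whenever a nonzero
counter is set to zero. So all zero tests were correct, and the machine halts.

Conversely, suppose the machine halts. Follow the pairs
$(\alpha_{i+1},n_{i+1})=(P_{n_i}(\alpha_i),2n_i)$ down to $(0,\Phi_0)$. They
satisfy $\wid(\alpha_i)\le n_i$. By Lem.~\ref{lem:growth}, the budget $\Phi_0$
suffices for phase~2, which restores it. Backward steps then retrace the pairs
to $(\alpha_0,n_0)$, and the final checks pass.

The program can be constructed in polynomial time. To bound its depth, arrange
the vertices of a reachable configuration in a rooted tree. Put $\code{main}$
and the global cells on a chain at the top, with the counter cells and the
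roots below it. Under each monitor put a chain of its four phasers, followed by
the monitors it spawned. Skip the monitors that have exited. Every edge joins a
vertex to an ancestor, and the number $t$ of layers is $O(D)$. A simple path
contains a vertex that is an ancestor of all its other vertices. By induction
on $t$, the path has fewer than $2^t$ vertices. So we can take $k=2^t$. \qed
\end{proof}

\begin{corollary}
If $\Lib$ contains the Boolean register, then no algorithm that decides
$\Reach(\Lib)$ can be proved in Peano arithmetic to terminate on all inputs.
\end{corollary}

\begin{proof}
Its running time would be bounded by a function in
$\mathcal F_{<\varepsilon_0}$~\cite[Ch.~4]{sw}. No $\Feps$-hard problem can be
decided within such a bound~\cite[Sec.~5]{schmitz}. \qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have classified the resettable finite-state objects by their effect on the
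verification of depth-bounded phaser programs. Table~\ref{tab:results} places
the results next to the earlier ones. Control reachability is decidable exactly
when all types stutter, and it is then $\Feps$-complete.

Some questions remain open. Thm.~\ref{thm:undec} uses the reset operation, so
objects that can be used only once may obey a different criterion. Our hardness
proof needs unbounded gaps and a depth that grows with the input. We have not
determined the exact complexity of $\Dead$, nor that of $\Reach$ at a fixed
depth.

\begin{table}
\centering
\caption{Results for finite libraries of resettable finite-state types that
contain the Boolean register. Bounds are part of the input.}
\label{tab:results}
\small
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Bounded & All types stutter & Some type does not\\
\hline
control & depth & $\Feps$-complete (Thms.~\ref{thm:upper}, \ref{thm:hard})
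  & undecidable (Thm.~\ref{thm:undec})\\
deadlock & depth, gaps & in $\Feps$ (Thm.~\ref{thm:upper})
  & undecidable (Thm.~\ref{thm:undec})\\
\hline
control & nothing & \multicolumn{2}{c|}{undecidable~\cite{source}}\\
deadlock & depth & \multicolumn{2}{c|}{undecidable~\cite{fmcad}}\\
\hline
\end{tabular}
\end{table}

\end{document}
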